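\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newenvironment{pf}[1]{\par\smallskip{\it #1:\ }}{\hfill\IEEEQED\par\smallskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}[1]{\mathrm{diag}\{#1\}}

\title{A Short Duality Proof of Mean-Square Convergence for the Slow-Scale Linear Noise Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Linear Noise Approximation (LNA) describes a reaction network by an ordinary differential equation for the concentrations and a linear stochastic equation for the fluctuations. A theorem of Sootla and Anderson states that eliminating the fast species causes, on a finite time interval, a mean-square error of order $\eps$, the ratio of the time-scales. We give a short proof of this theorem. By duality the error is, up to initial data, one Wiener integral, and we bound its deterministic integrand with one Lyapunov inequality. We assume the stability conditions of Tikhonov's theorem, bounded initial second moments, and local H\"older continuity with exponent $1/2$ of the Jacobian and the diffusion matrix. The last condition holds for all smooth reaction rates, even where they vanish and the diffusion matrix is not Lipschitz. Two examples show that neither the order $\eps$ nor the exponent required of the Jacobian can be improved.
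\end{abstract}

\section{Introduction - Models and Reductions}
Molecule numbers in a cell fluctuate because reactions fire at random times. The Chemical Master Equation accounts for every firing, but it can rarely be solved. In a large volume $\Omega$ it is commonly replaced by the \emph{Linear Noise Approximation} (LNA)
\begin{equation*}
\dot x = g(x), \qquad d\eta = A(x)\eta\,dt + B(x)\,dw .
\end{equation*}
Here $x$ collects the concentrations, $\eta$ the fluctuations about them, and $w$ is a standard Wiener process. For a network with stoichiometric matrix $S$ and reaction rates $f$ we have $g = Sf$, $A=\partial g/\partial x$ and $B = \Omega^{-1/2}S\,\diag{\sqrt{f}}$.

When some species relax much faster than the others, one would like to remove them from the model. For the concentrations this is justified by Tikhonov's theorem~\cite{Tikhonov,KKO}. For linear time-invariant systems driven by white noise the corresponding reduction is also classical (cf.~\cite{Haddad},~\cite[Ch.~4]{KKO}). Thomas, Grima and Straube~\cite{TGS} derived the reduced, or slow-scale, LNA using projection operators. Sootla and Anderson~\cite[Theorem~1]{SA} then showed that its mean-square error is $O(\eps)$, where $\eps$ is the ratio of the time-scales. Their theorem is the subject of this paper.

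Later studies compare the moments of the two models. Herath and Del Vecchio~\cite{HDV} apply Tikhonov's theorem to the moment equations, under a different scaling of the noise. They also point out that the proof in~\cite{SA} uses Lipschitz continuity of the diffusion term, which the LNA does not have in general. Eilertsen and Stroberg~\cite{ES23,ES26} study the covariance by geometric singular perturbation theory. We are not aware of a second proof of the mean-square estimate.

The proof in~\cite{SA} splits the error into four stochastic terms. The delicate one is $\eps^{1/2}\int A_{12}A_{22}^{-1}\,d\eta_2$, an integral against the fast fluctuations. To estimate it one needs a moment bound for $\eta_2$ that is uniform in $\eps$, although $\eta_2$ is coupled to the slow fluctuations. One must also account for the time dependence of the integrand, which varies rapidly in the initial layer.

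\emph{Contributions.} We give a proof in which this term never arises, and in which no a priori moment bound is needed. The response of the slow fluctuations to the noise solves a deterministic adjoint equation. Setting $\eps=0$ in that equation gives exactly the response of the reduced model. One Lyapunov inequality shows that the two responses are $O(\eps^{1/2})$ apart in $L_2$, and the It\^o isometry turns this into the theorem. We need $A$ and $B$ to be only locally $1/2$-H\"older, which answers the objection in~\cite{HDV}, and $A_{22}$ to be Hurwitz only along the reduced trajectory.

The tools themselves are standard. The duality identity is the one used to derive the Kalman filter (cf.~\cite{Astrom,KM}). Limits of singularly perturbed adjoint equations are familiar in optimal control (cf.~\cite{DV}). Our Lyapunov function is a weighted sum of a slow and a fast part, as in~\cite{SK} and~\cite[Ch.~7]{KKO}. What we add is the observation that together they prove the theorem directly.

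\textbf{\emph{Organisation.}} Section~\ref{s:prel} recalls the deterministic background. Section~\ref{s:main} contains the theorem and its proof, and Section~\ref{s:ex} the examples on sharpness. Tikhonov's theorem is quoted in~\cite{SA}; to keep the paper self-contained we prove the version we use in the Appendix.

\textbf{\emph{Notation.}} We write $M^\ast$ for the transpose and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The symbols $\succ$, $\preceq$ refer to the semidefinite order, and $(u_1,u_2)$ is a stacked column vector. A matrix is Hurwitz if its eigenvalues have negative real parts. The constant $C$ may change from line to line. It depends only on $g$, $B$, $x(0)$ and the horizon $T$, as does the threshold implicit in ``small $\eps$''.

\section{Preliminaries\label{s:prel}}
\subsection{Lyapunov and Gronwall Inequalities}
If $F(s)$ is continuous and Hurwitz on $[0,T]$, there is a continuously differentiable $P(s)\succ0$ with
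\begin{equation}\label{eq:lyap}
FP+PF^\ast\preceq-2I \quad\text{on } [0,T].
\end{equation}
Indeed, the solution of $FP+PF^\ast=-3I$ is positive definite and continuous in $s$, and any symmetric polynomial that is uniformly close enough to it will do.

We use Gronwall's inequality in the following form. If $b,k\ge0$ and $\dot V+b\le kV$ on $[s_0,s_1]$, then
\begin{equation}\label{eq:gronwall}
V(s_1)+\int_{s_0}^{s_1}b\,ds\le V(s_0)\exp\int_{s_0}^{s_1}k\,ds,
\end{equation}
because $U(s)=V(s)+\int_{s_0}^s b$ satisfies $\dot U\le kU$.

\subsection{Deterministic Time-Scale Separation}
Let $g=(g_1,g_2)$ be continuously differentiable on an open set $\cD\subset\R^{n_1}\times\R^{n_2}$, put $A_{ij}=\partial g_i/\partial x_j$, and consider
\begin{equation}\label{eq:x}
\dot x_1=g_1(x_1,x_2),\qquad \eps\dot x_2=g_2(x_1,x_2),
\end{equation}
with $x(0)$ independent of $\eps$. The reduced equations are
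\begin{equation}\label{eq:z}
\dot z=g_1(z,\hat z),\quad 0=g_2(z,\hat z),\quad z(0)=x_1(0).
\end{equation}
Of the standard assumptions in~\cite[Ch.~1]{KKO} we need two.
\begin{itemize}
\item[(A1)] Equations~\eqref{eq:z} have a continuous solution $\bar x=(z,\hat z)$ in $\cD$ on $[0,T]$, along which $A_{22}$ is Hurwitz.
\item[(A2)] The solution of $dy/d\tau=g_2(x_1(0),y)$, $y(0)=x_2(0)$, exists for all $\tau\ge0$ and tends to $\hat z(0)$.
\end{itemize}
By the implicit function theorem, $\bar x$ is then continuously differentiable.

\begin{prop}[Tikhonov]\label{prop:tikh}
Assume (A1) and (A2). For small $\eps>0$ the solution of~\eqref{eq:x} exists on $[0,T]$, stays in a compact subset of $\cD$ independent of $\eps$, and satisfies
\begin{equation*}
\sup_{0\le t\le T}\|x_1-z\|+\int_0^T\|x-\bar x\|\,dt\le C\eps .
\end{equation*}
\end{prop}

\section{Reduction of the Linear Noise Approximation by Duality\label{s:main}}
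The full order model of~\cite{TGS,SA} consists of~\eqref{eq:x} and
\begin{equation}\label{eq:eta}
\begin{aligned}
d\eta_1&=(A_{11}\eta_1+\eps^{-1/2}A_{12}\eta_2)\,dt+B_1\,dw,\\
d\eta_2&=(\eps^{-1/2}A_{21}\eta_1+\eps^{-1}A_{22}\eta_2)\,dt+\eps^{-1/2}B_2\,dw,
\end{aligned}
\end{equation}
where $B_1$, $B_2$ are the block rows of $B$. From now on, matrices without a bar are evaluated along $x$, and matrices with a bar along $\bar x$. The reduced order model consists of~\eqref{eq:z} and
\begin{equation}\label{eq:xi}
d\xi=\bar A_r\xi\,dt+\bar B_r\,dw,\qquad \xi(0)=\eta_1(0),
\end{equation}
where
\begin{equation*}
\bar A_r=\bar A_{11}-\bar A_{12}\bar A_{22}^{-1}\bar A_{21},\quad
\bar B_r=\bar B_1-\bar A_{12}\bar A_{22}^{-1}\bar B_2 .
\end{equation*}
As usual, $\eta(0)$ is square integrable and independent of $w$. Our smoothness assumption is the following.
\begin{itemize}
\item[(A3)] The maps $A(\cdot)$ and $B(\cdot)$ are H\"older continuous with exponent $1/2$ on compact subsets of $\cD$.
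\end{itemize}

\begin{theorem}[cf.~{\cite[Theorem~1]{SA}}]\label{thm:main}
Assume (A1)--(A3). There are $\eps_1>0$ and $C$ such that for $0<\eps\le\eps_1$
\begin{gather*}
\sup_{0\le t\le T}\|z-x_1\|\le C\eps,\\
\sup_{0\le t\le T}\E\|\xi-\eta_1\|^2\le C\eps\,\bigl(1+\E\|\eta(0)\|^2\bigr).
\end{gather*}
\end{theorem}

Let us compare the hypotheses with those of~\cite{SA}. That paper imposes (A1) and (A2) by reference to~\cite{KKO}. It also requires globally bounded derivatives and stability of $A_{22}$ at every $x$, which we do not need. Its statement names only one continuous derivative of $g$, but the data in~\cite{KKO} are smooth, and the proof in~\cite{SA} uses Lipschitz bounds on the reduced coefficients. Assumption (A3) makes the required smoothness explicit. It holds whenever the rates $f$ are twice continuously differentiable, since $|\sqrt u-\sqrt v|\le|u-v|^{1/2}$ (outside the physical region, read $\sqrt{f}$ as $\sqrt{|f|}$). It cannot be dropped: Section~\ref{ex:holder} shows that the estimate fails for some $g$ with just one bounded continuous derivative.

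We now set up the duality. As noted in~\cite{SA}, the variable $\tilde\eta=(\eta_1,\eps^{-1/2}\eta_2)$ brings~\eqref{eq:eta} to standard singularly perturbed form:
\begin{equation}\label{eq:desc}
J\,d\tilde\eta=A\tilde\eta\,dt+B\,dw,\qquad J=\diag{I,\eps I}.
\end{equation}
Fix $t\in(0,T]$ and a unit vector $a\in\R^{n_1}$. On $[0,t]$ define deterministic functions $p=(p_1,p_2)$ and $q_1$ by the adjoint equations of~\eqref{eq:desc} and~\eqref{eq:xi}:
\begin{align}
-J\dot p&=A^\ast p, & p(t)&=(a,0),\label{eq:p}\\
-\dot q_1&=\bar A_r^\ast q_1, & q_1(t)&=a.\label{eq:q}
\end{align}
Put $q_2=-(\bar A_{12}\bar A_{22}^{-1})^\ast q_1$ and $q=(q_1,q_2)$. The definitions of $\bar A_r$ and $\bar B_r$ give
\begin{equation}\label{eq:key}
\bar A^\ast q=(-\dot q_1,0),\qquad q^\ast\bar B=q_1^\ast\bar B_r .
\end{equation}
Thus $q$ solves the differential equation in~\eqref{eq:p} with $\eps=0$. The mismatch of the coefficients is measured by
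\begin{equation*}
\delta=\|A-\bar A\|^2+\|B-\bar B\|^2 .
\end{equation*}
By (A3) and Proposition~\ref{prop:tikh}, $A$ and $B$ are bounded uniformly in small $\eps$, and
\begin{equation}\label{eq:delta}
\int_0^T\delta\,ds\le C\int_0^T\|x-\bar x\|\,ds\le C\eps .
\end{equation}
The theorem rests on one deterministic estimate.

\begin{lem}\label{lem:adj}
Assume (A1)--(A3). For small $\eps$, uniformly in $t$ and $a$,
\begin{equation*}
\|p_1(0)-q_1(0)\|^2+\eps\|p_2(0)\|^2+\int_0^t\|p-q\|^2ds\le C\eps .
\end{equation*}
\end{lem}

\begin{pf}{Proof}
By~\eqref{eq:q}, $q_1$ and $\dot q_1$ are bounded. By (A3), $q_2$ is then bounded and $1/2$-H\"older, uniformly in $t$ and $a$. Since $q_2$ need not be differentiable, we replace it by a moving average:
\begin{equation*}
r=(q_1,r_2),\qquad r_2(s)=\frac1\eps\int_s^{s+\eps}q_2(\min\{\tau,t\})\,d\tau .
\end{equation*}
(For smooth $g$ one can simply take $r=q$.) Then $r$ is bounded and $\|r-q\|+\eps\|\dot r_2\|\le C\eps^{1/2}$, so~\eqref{eq:key} gives $\|J\dot r+\bar A^\ast r\|\le C\eps^{1/2}$. The difference $e=p-r$ satisfies
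\begin{equation*}
-J\dot e=\bar A^\ast e+h,\quad h=(A-\bar A)^\ast(r+e)+J\dot r+\bar A^\ast r .
\end{equation*}

Take $P$ from~\eqref{eq:lyap} with $F=\bar A_{22}$, and set
\begin{equation*}
V=\eps+\|e_1\|^2+\eps\,e_2^\ast Pe_2 .
\end{equation*}
Since $1+\|e\|^2\le CV/\eps$, we have
\begin{equation*}
\|h\|^2\le C\delta(1+\|e\|^2)+C\eps\le C(1+\delta/\eps)V .
\end{equation*}
Using~\eqref{eq:lyap} and then Young's inequality, we obtain for small $\eps$
\begin{align*}
-\dot V&=2e_1^\ast(\bar A_{11}^\ast e_1+\bar A_{21}^\ast e_2+h_1)\\
&\quad+2e_2^\ast P(\bar A_{12}^\ast e_1+\bar A_{22}^\ast e_2+h_2)-\eps\,e_2^\ast\dot Pe_2\\
&\le-(2-C\eps)\|e_2\|^2+C\|e\|(\|e_1\|+\|h\|)\\
&\le-\|e\|^2+C(\|e_1\|^2+\|h\|^2)\\
&\le-\|e\|^2+C(1+\delta/\eps)V .
\end{align*}
At the terminal time $e(t)=(0,-r_2(t))$, so $V(t)\le C\eps$. By~\eqref{eq:delta}, $\int_0^t(1+\delta/\eps)\,ds\le C$. Hence~\eqref{eq:gronwall}, applied in reversed time, gives
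\begin{equation*}
V(0)+\int_0^t\|e\|^2ds\le C\eps .
\end{equation*}
The claim follows, because $p=r+e$, $r$ is bounded, and $\|r-q\|^2\le C\eps$.
\end{pf}

\begin{pf}{Proof of Theorem~\ref{thm:main}}
The first estimate is part of Proposition~\ref{prop:tikh}. For the second, apply the product rule. The drift terms cancel by~\eqref{eq:p} and~\eqref{eq:q}, and with~\eqref{eq:key} we get
\begin{equation*}
d(p^\ast J\tilde\eta)=p^\ast B\,dw,\qquad d(q_1^\ast\xi)=q^\ast\bar B\,dw .
\end{equation*}
Integrating over $[0,t]$ and subtracting,
\begin{multline*}
a^\ast(\eta_1(t)-\xi(t))=\int_0^t\bigl[(p-q)^\ast B+q^\ast(B-\bar B)\bigr]dw\\
+(p_1(0)-q_1(0))^\ast\eta_1(0)+\eps^{1/2}p_2(0)^\ast\eta_2(0).
\end{multline*}
By the It\^o isometry the integral has second moment at most $C\int_0^t(\|p-q\|^2+\delta)\,ds$, which is at most $C\eps$ by Lemma~\ref{lem:adj} and~\eqref{eq:delta}. By the same lemma, each of the other two terms has second moment at most $C\eps\,\E\|\eta(0)\|^2$. Summing over $a$ in an orthonormal basis of $\R^{n_1}$ proves the theorem.
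\end{pf}

\section{Examples\label{s:ex}}
\subsection{The Order $\eps$ Is Attained}
Let a fast species be produced at unit rate, be degraded at rate $x_2$, and catalyse the production of a slow species at rate $x_2$. Then $g_1=x_2$ and $g_2=1-x_2$. Take $\Omega=1$, $x_2(0)=1$ and $\eta(0)=0$, so that $x_2\equiv1$ and
\begin{equation*}
B_1=\begin{bmatrix}1&0&0\end{bmatrix},\qquad B_2=\begin{bmatrix}0&1&-1\end{bmatrix}.
\end{equation*}
Here $\bar A_r=0$ and $\bar B_r=B_1+B_2$, and~\eqref{eq:eta} gives $d(\eta_1+\eps^{1/2}\eta_2)=d\xi$. As $\eta_2$ is a scalar Ornstein--Uhlenbeck process,
\begin{equation*}
\E|\xi(t)-\eta_1(t)|^2=\eps\,\E\,\eta_2(t)^2=\eps\,(1-e^{-2t/\eps}).
\end{equation*}

\subsection{The Exponent $1/2$ Cannot Be Lowered\label{ex:holder}}
Let $0<\alpha<1/2$ and $\phi(u)=\int_0^u\min\{|s|^\alpha,1\}\,ds$. Take
\begin{equation*}
g_1=x_2+\phi(x_1),\qquad g_2=-x_2,
\end{equation*}
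with $x(0)=(0,1)$, $\eta(0)=(1,0)$ and any continuous $B$. The Jacobian is bounded and $\alpha$-H\"older, $A_{22}\equiv-1$, and (A1), (A2) hold with $\bar x\equiv0$.

We have $\bar A_r=0$ and $A_{21}=0$, hence $\E\xi\equiv1$, $\E\eta_2\equiv0$ and $\E\eta_1(T)=\exp\int_0^T\phi'(x_1)\,dt$. Moreover $x_1\ge0$, so $\dot x_1\ge e^{-t/\eps}$, and $x_1\ge\eps/2$ for $t\ge\eps$. Therefore, for small $\eps$,
\begin{align*}
\E|\xi(T)-\eta_1(T)|^2&\ge(\E\eta_1(T)-1)^2\\
&\ge(T-\eps)^2(\eps/2)^{2\alpha},
\end{align*}
which is not $O(\eps)$.

\section{Conclusion}
Under Tikhonov's stability conditions and local $1/2$-H\"older continuity of the coefficients, we obtained the finite-time mean-square estimate of Sootla and Anderson from one Lyapunov inequality and the It\^o isometry. The argument is short because of where the limit is taken. The rescaled fast fluctuation $\tilde\eta_2$ in general has variance of order $1/\eps$, and so has no mean-square limit. The fast adjoint variable $p_2$ is deterministic and converges in $L_2$, and its limit accounts for both corrections in $\bar A_r$ and $\bar B_r$.

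\appendices
\section{Proof of Proposition~\ref{prop:tikh}}
This is the usual Lyapunov argument for Tikhonov's theorem (cf.~\cite[Ch.~7]{KKO}), arranged so that one continuous derivative of $g$ suffices.

\begin{pf}{Proof}
Take $Q$ from~\eqref{eq:lyap} with $F=\bar A_{22}^\ast$. Put $\Delta=x-\bar x$ and
\begin{equation*}
u=(\eps^2+\|\Delta_1\|^2)^{1/2},\quad v=(\eps^2+\Delta_2^\ast Q\Delta_2)^{1/2}.
\end{equation*}

(i) \emph{Near the reduced trajectory.} We have
\begin{equation*}
J\dot\Delta=g(x)-g(\bar x)-(0,\eps\dot{\hat z}),
\end{equation*}
and $g(x)-g(\bar x)=\bar A\Delta+o(\|\Delta\|)$ uniformly on $[0,T]$. So there is $\sigma>0$, independent of $\eps$, with the following property. Whenever $u,v\le\sigma$ and $\eps$ is small, $x$ lies in a fixed compact subset of $\cD$, $\|\dot\Delta_1\|\le C\|\Delta\|$, and
\begin{equation*}
2\eps v\dot v\le-\|\Delta_2\|^2+C\|\Delta_2\|(\|\Delta_1\|+\eps).
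\end{equation*}
The last term is at most $Cuv$. Since $\eps^2\le uv$, we also have $\|\Delta_2\|^2\ge2c(v^2-uv)$ for some constant $c>0$. Hence there is a constant $L$ such that, whenever $u,v\le\sigma$,
\begin{equation}\label{eq:uv}
\dot u\le L(u+v),\qquad \eps\dot v\le-cv+Lu .
\end{equation}

(ii) \emph{The initial layer.} In the time $\tau=t/\eps$, system~\eqref{eq:x} reads $dx/d\tau=(\eps g_1,g_2)$. At $\eps=0$ its solution is $(x_1(0),y(\tau))$. By (A2) we can fix $\tau_0$ with $\|Q(0)^{1/2}(y(\tau_0)-\hat z(0))\|<\sigma$. Put $t_0=\eps\tau_0$. By continuous dependence on parameters, for small $\eps$ the solution $x$ exists on $[0,t_0]$, stays there in a fixed compact subset of $\cD$, and has $v(t_0)<\sigma$. On this interval $\Delta$ and $\dot\Delta_1$ are bounded, and $\Delta_1(0)=0$. Thus $u\le C\eps$ on $[0,t_0]$, and $\int_0^{t_0}\|\Delta\|\,dt\le C\eps$.

(iii) \emph{After the layer.} Let $[t_0,t_1]$ be the largest interval in $[t_0,T]$ starting at $t_0$ on which $x$ exists and $u,v\le\sigma$. By~\eqref{eq:uv}, the function $W=u+(L+1)\eps v/c$ satisfies $\dot W+v\le CW$ there, and $W(t_0)\le C\eps$. By~\eqref{eq:gronwall},
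\begin{equation}\label{eq:outer}
u(t)+\int_{t_0}^tv\,ds\le C\eps,\qquad t_0\le t\le t_1 .
\end{equation}
For small $\eps$ this gives $u<\sigma$. With~\eqref{eq:uv} it also gives $\dot v<0$ wherever $v=\sigma$. So neither $u$ nor $v$ reaches $\sigma$, and $t_1=T$. As $\|\Delta_1\|\le u$ and $\|\Delta_2\|\le Cv$, the proposition follows from~\eqref{eq:outer} and (ii).
\end{pf}

\end{document}
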